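# SHARP THRESHOLDS FOR NO-REGRET LEARNING TO CONVERGE IN STRONGLY MONOTONE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how strongly monotone a game must be for low regret alone to force convergence to the Nash equilibrium. Suppose there are $N$ agents whose gradients are $L$-Lipschitz in their opponents' actions. The known sufficient condition on the monotonicity parameter is $m>2L\sqrt{N-1}$. We prove that $m>L\sqrt{N-1}$ is necessary and sufficient. We then show that, when the agents have different Lipschitz constants, a dominant constant enters the threshold only through its logarithm. For two agents with constants $a\ge b$, we obtain the exact threshold, which grows like $\frac{2b}{\pi}\ln\frac ab$. For any number of agents and any constants, we determine the threshold within a factor of two. These bounds are asymptotically exact when the largest constant is either dominant or negligible.

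## 1 INTRODUCTION

In an online convex game, several agents repeatedly choose actions, and each incurs a loss that depends on all the choices. An agent's performance is measured by its regret against the best fixed action (Hazan, 2016). Low regret drives the empirical distribution of play to the set of coarse correlated equilibria (CCE). This set may contain more than the Nash equilibrium, even in quadratic potential games (Moulin et al., 2014).

Much of the literature therefore fixes an algorithm. Under monotonicity assumptions, convergence is known for dual averaging (Mertikopoulos & Zhou, 2019) and bandit mirror descent (Bravo et al., 2018). Wang et al. (2023) show that simultaneous best responses converge if $m>L\sqrt{N-1}$. Guarantees for all no-regret algorithms are available for special structures, such as socially concave games (Even-Dar et al., 2009). Recently, Sandomirskiy & Wincelberg (2026) characterized the finite games with a unique pure CCE by the existence of weights under which a sum of deviation gains has a strict sign. For general strongly monotone games, the best algorithm-independent guarantee we know is Theorem 1 of Anonymous (n.d.): if $m>2L\sqrt{N-1}$, then regret $\mathcal O(T^p)$ implies $\sum_{t\le T}\|x_t-x^*\|^2=\mathcal O(T^p)$.

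We ask for the weakest condition under which this implication holds. With a common constant $L$, the answer is $m>L\sqrt{N-1}$. Our main result treats agents that differ in their sensitivity to the others. For two agents with constants $a\ge b$, the implication holds in every game if and only if $m$ exceeds

$$\Phi(a,b):=\min_{0\le\omega<\pi/2}\Big\{b\sin\omega\tan\omega+\frac{a+b}{2}\,e^{-\omega\tan\omega}\Big\}.\tag{1}$$

The earlier condition reads $m>2a$ in this case, whereas $\Phi(a,b)$ grows logarithmically in $a$. For $N$ agents, let $a$ be the largest constant and $b$ the Euclidean norm of the remaining ones. We show that the threshold is of order $b\ln(e+a/b)$, uniformly in $N$.

Three ingredients come from earlier work. The decomposition of regret around the equilibrium action is from Anonymous (n.d.). Weighted deviation gains are the criterion of Sandomirskiy & Wincelberg (2026). Turning a low-regret sequence into no-regret algorithms by a switching rule is standard (Monnot & Piliouras, 2017; Arora et al., 2018). Our main technical contribution is a sharp integral inequality for monotone vector fields in the plane, together with the fields that attain it.

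Section 2 sets up the problem. Section 3 gives the exact thresholds, and Section 4 treats many agents with unequal constants. Section 5 evaluates the conditions on examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 PROBLEM DEFINITION

There are $N\ge2$ agents. Agent $i$ chooses $x_i$ from a nonempty compact convex subset $\mathcal X_i$ of a Euclidean space. Its loss $\mathcal C_i(x_i,x_{-i})$ is convex and differentiable in $x_i$. We write $\mathcal X=\prod_i\mathcal X_i$, $F_i=\nabla_{x_i}\mathcal C_i$ and $F=(F_1,\dots,F_N)$.

**Assumption 1.** *Each $\mathcal C_i$ and each $F_i$ is Lipschitz continuous on $\mathcal X$.*

The constants in Assumption 1 do not enter our thresholds. We set $G=\max_{i,x}\|F_i(x)\|$.

**Assumption 2.** *There are $m>0$ and coupling constants $\ell_1\ge\dots\ge\ell_N>0$ such that, for all $x,x'\in\mathcal X$ and all $i$,*

$$\langle F(x)-F(x'),x-x'\rangle\ge m\|x-x'\|^2,\tag{2}$$

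$$\|F_i(x_i,x_{-i})-F_i(x_i,x'_{-i})\|\le\ell_i\|x_{-i}-x'_{-i}\|.\tag{3}$$

Let $\mathcal G(m,\ell)$ be the class of these games. The setting of Anonymous (n.d.) is $\ell_1=\dots=\ell_N=L$. Each game in the class has a unique Nash equilibrium $x^*$, characterized by $\langle F_i(x^*),x_i-x_i^*\rangle\ge0$ for all $i$ and all $x_i\in\mathcal X_i$ (Rosen, 1965). Applying (2) to profiles that differ only for agent $i$ shows that $\mathcal C_i$ is $m$-strongly convex in $x_i$.

For a sequence of profiles $(x_t)$, define

$$\mathrm{Reg}_i(T)=\sum_{t=1}^T\big(\mathcal C_i(x_t)-\mathcal C_i(y_i^*,x_{-i,t})\big),\qquad y_i^*=\operatorname*{argmin}_{y_i\in\mathcal X_i}\sum_{t=1}^T\mathcal C_i(y_i,x_{-i,t}).\tag{4}$$

Regret may be negative, and as usual a regret bound means an upper bound.

A game has the **transfer property** if, for every $p\in[0,1)$, every sequence with $\mathrm{Reg}_i(T)\le\mathcal O(T^p)$ for all $i$ satisfies $\sum_{t\le T}\|x_t-x^*\|^2=\mathcal O(T^p)$.

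A game **admits no-regret cycles** if there are deterministic algorithms, each with regret $\mathcal O(\log T)$ against arbitrary opponents, whose joint play is periodic and nonconstant. In that case $\frac1T\sum_{t\le T}\|x_t-x^*\|^2$ has a positive limit, so the transfer property fails.

The class $\mathcal G(m,\ell)$ shrinks as $m$ grows. We study the threshold

$$m^*(\ell)=\inf\{m>0:\text{ every game in }\mathcal G(m,\ell)\text{ has the transfer property}\}$$

in terms of

$$a=\ell_1,\qquad b=\Big(\sum_{i\ge2}\ell_i^2\Big)^{1/2},\qquad c=\Big(\sum_{i\le N-1}\ell_i^2\Big)^{1/2}.\tag{5}$$

Note that $b\le\|\ell_{-i}\|\le c$ for every $i$.

## 3 EXACT CONDITIONS FOR NO-REGRET LEARNING TO CONVERGE

We first reduce the problem to a question about single profiles. We then answer it for equal coupling constants, and for two agents with arbitrary constants.

### 3.1 Deviation Gains

Let $\Delta_i(x)=\mathcal C_i(x)-\mathcal C_i(x_i^*,x_{-i})$ be what agent $i$ gains by switching to its equilibrium action. For positive weights $w$, write $\|d\|_w^2=\sum_iw_i\|d_i\|^2$. The first lemma is a quantitative form of the sufficiency of the Sandomirskiy–Wincelberg criterion.

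**Lemma 1.** *Suppose that, for some positive weights $w$ and some $\mu\in\mathbb R$,*

$$\sum_iw_i\Delta_i(x)\ge\frac\mu2\|x-x^*\|_w^2\qquad\text{for all }x\in\mathcal X.\tag{6}$$

*Then, for every sequence and every $T$,*

$$\mu\sum_{t=1}^T\|x_t-x^*\|_w^2+mT\|y^*-x^*\|_w^2\le2\sum_iw_i\,\mathrm{Reg}_i(T).\tag{7}$$

*In particular, the game has the transfer property if $\mu>0$.*

*Proof.* By (4),

$$\mathrm{Reg}_i(T)=\sum_t\Delta_i(x_t)+\sum_t\big(\mathcal C_i(x_i^*,x_{-i,t})-\mathcal C_i(y_i^*,x_{-i,t})\big).\tag{8}$$

Since $y_i^*$ minimizes an $mT$-strongly convex function, the second sum is at least $\frac{mT}2\|y_i^*-x_i^*\|^2$. Multiply by $w_i$, sum over $i$, and apply (6). □

In the other direction, one profile is enough to obstruct convergence.

**Lemma 2.** *If some $\hat x\ne x^*$ satisfies $\Delta_i(\hat x)\le0$ for all $i$, then the transfer property fails. If all these inequalities are strict, then the game admits no-regret cycles along which $\frac1T\sum_{t\le T}x_t$ converges to a point other than $x^*$.*

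Appendix 7.2 contains the proof.

### 3.2 Equal Coupling

**Theorem 1.** *Let $\ell_1=\dots=\ell_N=L$.*

1. *Every game in $\mathcal G(m,\ell)$ satisfies (7) with $w=(1,\dots,1)$ and $\mu=m-L\sqrt{N-1}$.*
2. *If $m\le L\sqrt{N-1}$, some quadratic game in $\mathcal G(m,\ell)$ admits no-regret cycles.*

*Hence all games in the class have the transfer property if and only if $m>L\sqrt{N-1}$.*

The proof is in Appendix 7.3.

**Remark 1.** The proof of Anonymous (n.d.) bounds each $\Delta_i$ using only the strong convexity of $\mathcal C_i$ in $x_i$. We use the joint inequality (2) along the segment from $x^*$ to $x$. For unequal constants, this segment has to be replaced by a family of curves.

### 3.3 Two Agents with Unequal Coupling

For $N=2$, (5) gives $(a,b)=(\ell_1,\ell_2)$. The following is our main result.

**Theorem 2.** *Let $N=2$, and let $\omega$ attain the minimum in (1), with $\omega=0$ if $a=b$.*

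1. *Every game in $\mathcal G(m,\ell)$ satisfies (7) with $w=(\cos\omega,1/\cos\omega)$ and $\mu=m-\Phi(a,b)$.*
2. *If $m\le\Phi(a,b)$, some game in $\mathcal G(m,\ell)$ with scalar actions lacks the transfer property. If $m<\Phi(a,b)$, this game admits no-regret cycles.*

*Hence all games in the class have the transfer property if and only if $m>\Phi(a,b)$. Moreover, $\Phi(b,b)=b$ and*

$$\Phi(a,b)=\frac{2b}{\pi}\Big(\ln\frac{\pi a}{4b}+2+o(1)\Big)\qquad\text{as }a/b\to\infty.\tag{9}$$

The proof is in Appendix 7.4.

**Remark 2.** For given $m$ and $b$, the earlier condition requires $a<m/2$. Theorem 2 permits $a$ of order $b\,e^{\pi m/(2b)}$ when $m/b$ is large. The coefficients $\mu$ in Theorems 1 and 2 are also optimal, as shown at the end of Appendix 7.4. Since (7) holds for every sequence, it holds in expectation for randomized algorithms under any feedback model.

**Remark 3.** Quadratic games cannot produce the logarithm. Let $N=2$ and let $F$ be affine with Jacobian $J$. Put $d=x-x^*$ and $h=(d_1,2d_2)$. Expanding the losses gives

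$$\Delta_1+4\Delta_2\ge\tfrac12h^\top Jh+3d_2^\top J_{21}d_1\ge\tfrac12\big(m-\tfrac32b\big)\|h\|^2.$$

So $m>\frac32b$ suffices for such games, whatever $a$ is. For large $a/b$, the games in part 2 are necessarily nonquadratic.

## 4 CONDITIONS FOR CONVERGENCE WITH MANY UNEQUAL AGENTS

We now let both $N$ and $\ell$ be arbitrary. Call a game a *star game* if $F_i$ depends only on $(x_1,x_i)$ for every $i\ge2$.

**Theorem 3.** *Let $a,b,c$ be given by (5).*

1. *For every $\ell$, we have $b^2/c\le m^*(\ell)\le c$.*
2. *If $a>b$, then $\Phi(a,b)\le m^*(\ell)\le\sqrt{\Phi(a,b)^2+2b^2}$.*
3. *If $a>b$, all star games in $\mathcal G(m,\ell)$ have the transfer property if and only if $m>\Phi(a,b)$.*

*For each upper bound $M$ in parts 1 and 2, inequality (7) holds with $\mu=m-M$ and weights that depend only on $\ell$. For $m$ below either lower bound, some game in $\mathcal G(m,\ell)$ admits no-regret cycles.*

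The proof is in Appendix 7.5.

If $a\le b$, the ratio of the bounds in part 1 is $c^2/b^2\le1+a^2/b^2\le2$, and it tends to one as $a/b\to0$. If $a>b$, then $\Phi\ge b$, so the bounds in part 2 have ratio at most $\sqrt3$ and differ by at most $b^2/\Phi$. Therefore

$$m^*(\ell)=\Theta\big(b\ln(e+a/b)\big)$$

with universal constants. Expansion (9), including its constant term, also holds for $m^*(\ell)$ uniformly in $N$.

## 5 NUMERICAL EXAMPLES

The table compares the thresholds for two agents with $b=1$. The last row is a rounded evaluation of (1).

| $a$ | 1 | 2 | 10 | 100 | $10^4$ |
|---|---|---|---|---|---|
| Anonymous (n.d.) | 2 | 4 | 20 | 200 | 20000 |
| Exact threshold | 1 | 1.37 | 2.38 | 3.90 | 6.90 |

Next take one agent with constant $100$ and one hundred agents with constant $0.1$. The earlier theorem requires $m>2000$. Theorem 3 places the threshold between approximately $3.90$ and $4.15$.

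Finally, Anonymous (n.d.) simulate Cournot games with reported parameters $(N,m,L)=(2,0.79,0.5)$ and $(5,1.2844,0.6)$. Neither satisfies $m>2L\sqrt{N-1}$. Both satisfy the condition of Theorem 1, so every no-regret sequence converges in them in the time-average sense.

## 6 CONCLUSION

We found the exact condition under which regret bounds become convergence bounds in three settings: equal coupling, two agents, and star games with a dominant center. In general, a dominant coupling constant affects the threshold only logarithmically. Two questions are not settled here. For $N\ge3$ with unequal constants, our bounds leave a gap of at most a factor of two. For $a>b$ and $m=\Phi(a,b)$ exactly, we show that the rate fails to transfer, but we do not decide whether slower convergence is guaranteed.

## REFERENCES

Anonymous. No-regret learning in strongly monotone games converges to a Nash equilibrium. Manuscript under double-blind review, n.d.

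R. Arora, M. Dinitz, T. V. Marinov, and M. Mohri. Policy regret in repeated games. arXiv:1811.04127, 2018.

M. Bravo, D. S. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. *NeurIPS*, 2018.

E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. *STOC*, 2009.

E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2(3–4):157–325, 2016.

P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173:465–507, 2019.

B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *The Knowledge Engineering Review*, 32, 2017.

H. Moulin, I. Ray, and S. Sen Gupta. Improving Nash by coarse correlation. *Journal of Economic Theory*, 150:852–865, 2014.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33:520–534, 1965.

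F. Sandomirskiy and B. Wincelberg. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470, 2026.

Z. Wang, Y. Shen, M. M. Zavlanos, and K. H. Johansson. Convergence analysis of the best response algorithm for time-varying games. arXiv:2309.00307, 2023.

## 7 APPENDIX

### 7.1 Auxiliary Lemmas

**Lemma 3.** *Suppose that a sequence satisfies $\mathrm{Reg}_i(T)\le R$ for all $i$ and $T$, where $R\ge0$. Then it is the joint play of deterministic algorithms that have regret $\mathcal O(\log T)$ against arbitrary opponents. Each algorithm observes only its own past loss functions.*

*Proof.* Agent $i$ follows its component of the sequence until its own regret exceeds $R$. It then switches permanently to projected online gradient descent, with step $1/(mk)$ in the $k$-th episode after the switch. On $m$-strongly convex losses with gradients bounded by $G$, that method has regret at most $\frac{G^2}{2m}(1+\ln T)$ (Hazan, 2016, Theorem 3.3).

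Regret is subadditive over consecutive time intervals, so the total is at most $R+2\max|\mathcal C_i|+\frac{G^2}{2m}(1+\ln T)$. If all agents use these rules, nobody switches. □

For $\omega\in(0,\pi/2)$, we use the notation

$$K=\frac1{\cos\omega},\qquad\tau=\tan\omega,\qquad\varepsilon=e^{-\omega\tau},\qquad q=\frac{\omega}{\sin\omega\cos\omega}.$$

Then $\sin\omega\tan\omega=K-1/K$. The inequalities $\sin2\omega\le2\omega$, $\omega\le\tau$ and $\ln K=\int_0^\omega\tan z\,dz\le\omega\tau$ give

$$1\le q\le K^2,\qquad\varepsilon\le1/K.\tag{10}$$

**Lemma 4.** *If $a=b$, then $\omega=0$ attains (1) and $\Phi=b$. If $a>b$, the minimum is attained, and every minimizer lies in $(0,\pi/2)$ and satisfies*

$$(a+b)\,\varepsilon\,(1+q)=2b\,(K+1/K),\tag{11}$$

$$bK\le\Phi(a,b)\le\tfrac b2(3K-1/K).\tag{12}$$

*Moreover, (9) holds.*

*Proof.* The objective in (1) tends to infinity as $\omega\to\pi/2$. Its derivative is

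$$\tau\Big[b(K+1/K)-\tfrac{a+b}2\,\varepsilon(1+q)\Big].$$

If $a=b$, the bracket is nonnegative by (10). If $a>b$, the bracket tends to $b-a<0$ as $\omega\to0$. In that case every minimizer is interior and satisfies (11). Substituting (11) into (1) gives

$$\frac\Phi b=K-\frac1K+\frac{K+1/K}{1+q},$$

and (12) follows from (10).

By (11), $\frac{a+b}{2b}\varepsilon=\frac{K+1/K}{1+q}\le K$. Thus $a/b\to\infty$ forces $\omega\to\pi/2$. Then $q\sim\pi K/2$, so $\frac{K+1/K}{1+q}\to\frac2\pi$ and $\omega\tau=\ln\frac{\pi a}{4b}+o(1)$. In the same limit, $\omega\tau=\frac\pi2\tau-1+o(1)$ and $K-1/K=\tau+o(1)$. Hence $\Phi/b=\tau+\frac2\pi+o(1)$, which gives (9). □

The next two lemmas use the following functions on $[0,\omega]$:

$$U(z)=\frac{\sin z}{\sin\omega}e^{\tau(z-\omega)},\qquad V(z)=1-\frac{\sin(\omega-z)}{\sin\omega}e^{-\tau z}.$$

The identity $\cos z+\tau\sin z=K\cos(\omega-z)$ gives

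$$U'(z)=\frac{K\cos(\omega-z)}{\sin\omega}e^{\tau(z-\omega)},\qquad V'(z)=\frac{K\cos z}{\sin\omega}e^{-\tau z}.\tag{13}$$

Both functions are therefore increasing bijections onto $[0,1]$, and

$$\int_0^\omega(1-V)U'\,dz=\frac{K\varepsilon}{\sin^2\omega}\int_0^\omega\sin(\omega-z)\cos(\omega-z)\,dz=\frac{K\varepsilon}2.\tag{14}$$

A planar field $(f,g)$ is *monotone* if it satisfies (2) with $m=0$.

**Lemma 5 (planar inequality).** *Let $(f,g)$ be Lipschitz and monotone on $\mathcal T=\{(u,v):0\le u\le v\le1\}$, with $f(0,0)\ge0$ and $g(0,0)\ge0$. Suppose that continuous functions $P,Q$ on $[0,1]$ and constants $A,B\ge0$ satisfy*

$$f(u,v)\le P(u)+A(1-v),\qquad g(u,v)\le Q(v)+B(1-u)\qquad\text{on }\mathcal T.\tag{15}$$

*Then, for every $\omega\in(0,\pi/2)$,*

$$\frac1K\int_0^1P+K\int_0^1Q\ge-B\Big(K-\frac1K\Big)-\frac{A+B}2\,\varepsilon.\tag{16}$$

*Proof.* The field $(f-Bv,\,g+Bu)$ is also monotone. It satisfies (15) with $(P,Q,A,B)$ replaced by $(P-B,\,Q+B,\,A+B,\,0)$, and (16) for these data is equivalent to the original claim. So assume $B=0$.

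For $\theta\in(0,\omega]$, consider the curve

$$\gamma_\theta(z)=\Big(e^{\tau(\theta-\omega)}\frac{\sin z}{\sin\omega},\ V(z)\Big),\qquad0\le z\le\theta.$$

It joins the origin to $(U(\theta),V(\theta))$. To see that it stays in $\mathcal T$, note that $V(z)-\sin z/\sin\omega$ vanishes at $0$ and at $\omega$. Its derivative $\frac{\cos z}{\sin\omega}(Ke^{-\tau z}-1)$ changes sign only from positive to negative. Hence $V(z)\ge\sin z/\sin\omega$ on $[0,\omega]$.

The velocity of the curve is $\frac{\cos z}{\sin\omega}\big(e^{\tau(\theta-\omega)},Ke^{-\tau z}\big)$. The functions $\varphi=f\circ\gamma_\theta$ and $\psi=g\circ\gamma_\theta$ are Lipschitz. Apply monotonicity to $\gamma_\theta(z+h)$ and $\gamma_\theta(z)$, divide by $h^2$, and let $h\to0$. This gives

$$e^{\tau(\theta-\omega)}\varphi'(z)+Ke^{-\tau z}\psi'(z)\ge0\qquad\text{for almost every }z.$$

Integrate over $[0,\theta]$, treating the second term by parts. Since $\varphi(0),\psi(0)\ge0$,

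$$e^{\tau(\theta-\omega)}\varphi(\theta)+K\Big[e^{-\tau\theta}\psi(\theta)+\tau\int_0^\theta e^{-\tau z}\psi(z)\,dz\Big]\ge0.$$

Put $H(z)=e^{-\tau z}Q(V(z))$, which does not depend on $\theta$. By (15),

$$e^{\tau(\theta-\omega)}\big[P(U(\theta))+A(1-V(\theta))\big]+K\Big[H(\theta)+\tau\int_0^\theta H\Big]\ge0.\tag{17}$$

Multiply (17) by $\cos(\omega-\theta)/\sin\omega>0$ and integrate over $\theta\in(0,\omega]$. By (13) and (14), the first term becomes $\frac1K\int_0^1P+\frac{A\varepsilon}2$. By Fubini's theorem, the second becomes

$$\frac K{\sin\omega}\int_0^\omega H(z)\big[\cos(\omega-z)+\tau\sin(\omega-z)\big]dz=K\int_0^\omega Q(V(z))V'(z)\,dz=K\int_0^1Q.$$

This proves (16). □

**Lemma 6 (extremal field).** *For every $\omega\in(0,\pi/2)$, there is a Lipschitz monotone field $(f(u,v),g(v))$ on $[0,1]^2$ that vanishes at the origin, for which all difference quotients of $f$ in $v$ lie in $[-1,0]$, and*

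$$\int_0^1f(u,1)\,du\le-\frac{K\varepsilon}4(q+2),\qquad\int_0^1g(v)\,dv=\frac{\varepsilon q}{4K}.\tag{18}$$

*Proof.* For $\theta,z\in[0,\omega]$ and $v\in[0,1]$, define

$$\alpha_\theta=\frac K2e^{\tau(\omega-2\theta)},\qquad\beta(V(z))=\frac1{2K}e^{\tau(2z-\omega)},\qquad\kappa_\theta(v)=\min\big\{1,\,2\sqrt{\alpha_\theta\beta(v)}\big\}.$$

Set

$$f_\theta(u,v)=\alpha_\theta u-\int_0^v\kappa_\theta,\qquad f=\min_{\theta\in[0,\omega]}f_\theta,\qquad g(v)=\int_0^v\beta.$$

The functions $f_\theta$ are uniformly Lipschitz, vanish at the origin, and have difference quotients in $v$ in $[-1,0]$. Their minimum inherits these properties.

Each field $(f_\theta,g)$ is continuously differentiable. The symmetric part of its Jacobian is positive semidefinite because $\kappa_\theta^2\le4\alpha_\theta\beta$, so the field is monotone. Now take two points $\zeta=(u,v)$ and $\zeta'=(u',v')$, labeled so that $u\ge u'$. Choose $\theta$ with $f(\zeta)=f_\theta(\zeta)$. Then

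$$(f(\zeta)-f(\zeta'))(u-u')\ge(f_\theta(\zeta)-f_\theta(\zeta'))(u-u'),$$

so $(f,g)$ is monotone as well.

Since $\kappa_\theta(V(z))=\min\{1,e^{\tau(z-\theta)}\}$, (13) gives

$$\int_0^1\kappa_\theta=Ke^{-\tau\theta}\frac{\sin\theta}{\sin\omega}+1-V(\theta).$$

Also $\alpha_\theta U(\theta)=\frac K2e^{-\tau\theta}\frac{\sin\theta}{\sin\omega}$. Therefore

$$f(U(\theta),1)\le f_\theta(U(\theta),1)=-\frac K2e^{-\tau\theta}\frac{\sin\theta}{\sin\omega}-(1-V(\theta)).$$

Multiply by $U'(\theta)$ and integrate, using (14) and $\int_0^\omega\sin\theta\cos(\omega-\theta)\,d\theta=\frac\omega2\sin\omega$. This gives the first part of (18). For the second,

$$\int_0^1g=\int_0^1(1-v)\beta(v)\,dv=\frac{\varepsilon}{2\sin^2\omega}\int_0^\omega\sin(\omega-z)\cos z\,dz=\frac{\varepsilon q}{4K}.\qquad\square$$

### 7.2 Proof of Lemma 2

Consider a sequence that equals $\hat x$ in $n$ of the first $T$ episodes and $x^*$ in the others. Put $\delta=\|y_i^*-x_i^*\|$. By strong convexity,

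$$\mathcal C_i(x_i^*,x_{-i,t})-\mathcal C_i(y_i^*,x_{-i,t})\le-\langle F_i(x_i^*,x_{-i,t}),y_i^*-x_i^*\rangle-\frac m2\delta^2.$$

The first term on the right is at most $0$ when $x_t=x^*$, and at most $G\delta$ otherwise. Thus (8) yields

$$\mathrm{Reg}_i(T)\le n\Delta_i(\hat x)+nG\delta-\frac{mT}2\delta^2\le n\Delta_i(\hat x)+\frac{G^2n^2}{2mT}.\tag{19}$$

Suppose that all $\Delta_i(\hat x)\le0$, and fix any $p\in[0,1)$. Schedule the visits to $\hat x$ so that $n=\lfloor T^{(1+p)/2}\rfloor$ for every $T$. The regrets are at most $\mathcal O(T^p)$, but $\sum_t\|x_t-x^*\|^2=n\|\hat x-x^*\|^2$ is not $\mathcal O(T^p)$.

Now suppose that all $\Delta_i(\hat x)<0$. Choose an integer $k\ge2$ with $G^2/(2mk)\le\min_i|\Delta_i(\hat x)|$, and play $\hat x$ exactly when $k$ divides $t$. Then $n\le T/k$, so all regrets are nonpositive by (19). Lemma 3 provides the algorithms. The averaged profile tends to $x^*+(\hat x-x^*)/k\ne x^*$. □

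### 7.3 Proof of Theorem 1

We argue for arbitrary $\ell$. The theorem is the special case $b=c=L\sqrt{N-1}$.

**Sufficiency.** Fix $x\in\mathcal X$ and put $d=x-x^*$. Then

$$\Delta_i(x)=\int_0^1\langle F_i(x_i^*+ud_i,x_{-i}),d_i\rangle\,du.\tag{20}$$

By (3), the integrand is at least $\langle F_i(x^*+ud),d_i\rangle-(1-u)\ell_i\|d_i\|\|d_{-i}\|$. By (2) and the equilibrium condition, $\langle F(x^*+ud),d\rangle\ge mu\|d\|^2$. By the Cauchy–Schwarz inequality,

$$\sum_i\ell_i\|d_i\|\|d_{-i}\|\le\|d\|\Big(\sum_i\ell_i^2\|d_{-i}\|^2\Big)^{1/2}=\|d\|\Big(\sum_j\|\ell_{-j}\|^2\|d_j\|^2\Big)^{1/2}\le c\|d\|^2.$$

Hence $\sum_i\Delta_i(x)\ge\frac{m-c}2\|d\|^2$, and Lemma 1 applies with $\mu=m-c$.

**Necessity.** Let $\mathcal X_i=[-\ell_i,\ell_i]$ and

$$\mathcal C_i(x)=\frac12\Big(m+\frac{\|\ell_{-i}\|^2}c\Big)x_i^2-\frac{\ell_i}c\,x_i\sum_{j\ne i}\ell_jx_j.\tag{21}$$

The field $F$ is linear, with

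$$\langle F(x),x\rangle=m\|x\|^2+\frac1c\sum_{i<j}(\ell_jx_i-\ell_ix_j)^2.$$

The coupling constant of agent $i$ is $\ell_i\|\ell_{-i}\|/c\le\ell_i$. The game therefore lies in $\mathcal G(m,\ell)$, with $x^*=0$. At the profiles $\pm\ell$,

$$\Delta_i(\pm\ell)=\mathcal C_i(\pm\ell)=\frac{\ell_i^2}2\Big(m-\frac{\|\ell_{-i}\|^2}c\Big)\le\frac{\ell_i^2}2\Big(m-\frac{b^2}c\Big).\tag{22}$$

Let $m\le b^2/c$ and $x_t=(-1)^t\ell$. Every realized loss is nonpositive, whereas $\mathcal C_i(y_i,\ell_{-i})+\mathcal C_i(y_i,-\ell_{-i})\ge0$ for every $y_i$. So the regrets are nonpositive for even $T$ and bounded above for all $T$. By Lemma 3, the game admits no-regret cycles. □

### 7.4 Proof of Theorem 2

The statements about $\Phi$ are in Lemma 4, and the case $a=b$ is Theorem 1. Let $a>b$ and let $\omega$ be a minimizer in (1). Put

$$\lambda=b\Big(K-\frac1K+\frac\varepsilon2\Big),\qquad\text{so that}\qquad\Phi=\lambda+\frac{a\varepsilon}2.$$

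**Sufficiency.** For later use, we allow any $N$, with weights $w=(1/K,K,\dots,K)$. Fix $x\in\mathcal X$ and write $d=x-x^*$, $r=\|d_1\|$ and $\rho=\|d_{-1}\|$. For $(u,v)\in[0,1]^2$, the profile $\xi(u,v)=x^*+(ud_1,vd_{-1})$ lies in $\mathcal X$. Define

$$f(u,v)=\langle F_1(\xi(u,v)),d_1\rangle-mr^2u,\qquad g(u,v)=\sum_{i\ge2}\langle F_i(\xi(u,v)),d_i\rangle-m\rho^2v,$$

$$P(u)=f(u,1),\qquad Q(v)=\sum_{i\ge2}\langle F_i(x_i^*+vd_i,x_{-i}),d_i\rangle-m\rho^2v.$$

The field $(f,g)$ is Lipschitz by Assumption 1 and monotone by (2). Both components are nonnegative at the origin by the equilibrium condition.

For $u\le v$ and $i\ge2$, we have $\|\xi_{-i}(u,v)-x_{-i}\|\le(1-u)\|d\|$. Also $\sum_{i\ge2}\ell_i\|d_i\|\le b\rho$. Hence (3) gives (15) with

$$A=ar\rho,\qquad B=b\rho\sqrt{r^2+\rho^2}.$$

In a star game, only the displacement $(1-u)r$ of agent 1 matters in the bound on $g$, so we may take $B=br\rho$ instead.

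By (20), $\int_0^1P=\Delta_1(x)-\frac m2r^2$ and $\int_0^1Q=\sum_{i\ge2}\Delta_i(x)-\frac m2\rho^2$. Lemma 5 now gives

$$\sum_iw_i\Delta_i(x)\ge\frac m2\|d\|_w^2-\frac{a\varepsilon}2r\rho-\frac\lambda bB.\tag{23}$$

In a star game, the subtracted terms add up to

$$\Phi r\rho\le\frac\Phi2\Big(\frac{r^2}K+K\rho^2\Big)=\frac\Phi2\|d\|_w^2.$$

So (6) holds with $\mu=m-\Phi$. Every two-agent game is a star game, which proves part 1.

**Necessity.** Take $(f,g)$ from Lemma 6. Let $\mathcal X_1=[0,K]$ and $\mathcal X_2=[0,1]$, and define

$$\begin{aligned}F_1(x)&=mx_1+(a+b)f(x_1/K,x_2)+bx_2,\\F_2(x)&=mx_2+K(a+b)g(x_2)-bx_1,\end{aligned}\qquad\mathcal C_i(x)=\int_0^{x_i}F_i(s,x_{-i})\,ds.\tag{24}$$

Assumption 1 holds. In $\langle F(x)-F(x'),x-x'\rangle$, the contributions of $bx_2$ and $-bx_1$ cancel. What remains is $m\|x-x'\|^2$ plus $K(a+b)$ times the monotonicity expression of $(f,g)$ at $(x_1/K,x_2)$ and $(x_1'/K,x_2')$. So (2) holds.

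The difference quotients of $F_1$ in $x_2$ lie in $[-a,b]$, and those of $F_2$ in $x_1$ equal $-b$. The game therefore lies in $\mathcal G(m,(a,b))$. Since $F(0)=0$, its equilibrium is $x^*=0$.

Let $\hat x=(K,1)$ and $E=(a+b)\varepsilon/4$. By (18),

$$\frac{\Delta_1(\hat x)}{K^2}\le\frac m2-\Big(E(q+2)-\frac bK\Big),\qquad\Delta_2(\hat x)=\frac m2-(bK-Eq).$$

Equation (11) says that $E(1+q)=\frac b2(K+1/K)$. Both expressions in parentheses thus equal $E+\frac b2(K-1/K)=\Phi/2$. Consequently

$$\Delta_i(\hat x)\le\frac{m-\Phi}2\,\hat x_i^2,\qquad i=1,2.\tag{25}$$

Part 2 follows from Lemma 2. □

**Optimality of $\mu$.** The games (21) and (24) are defined for every $m>0$. In the settings of Theorems 1 and 2, (22) and (25) give a profile $\hat x\ne0$ with $\Delta_i(\hat x)\le\frac\mu2\hat x_i^2$ for all $i$. Taking $n=\lfloor\sqrt T\rfloor$ in (19) gives

$$2\sum_iw_i\mathrm{Reg}_i(T)\le\mu\sum_{t\le T}\|x_t-x^*\|_w^2+\mathcal O(1).$$

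The sum on the right diverges, so (7) fails for every larger coefficient.

### 7.5 Proof of Theorem 3

Part 1 was proved in Appendix 7.3, and sufficiency in part 3 was proved in Appendix 7.4. Let $a>b$, and keep $\omega$, $\lambda$, $w$, $r$ and $\rho$ as in Appendix 7.4.

**Upper bound in part 2.** Put $M=\sqrt{\Phi^2+2b^2}$. We bound the terms subtracted in (23), first by Cauchy–Schwarz and then by the arithmetic–geometric mean inequality:

$$\begin{aligned}\rho\Big(\frac{a\varepsilon}2r+\lambda\sqrt{r^2+\rho^2}\Big)&\le\rho\sqrt{\Phi^2r^2+\Phi\lambda\rho^2}\\&\le\frac{M}{2K\Phi^2}\big(\Phi^2r^2+\Phi\lambda\rho^2\big)+\frac{K\Phi^2}{2M}\rho^2\\&=\frac M{2K}r^2+\frac12\Big(\frac{M\lambda}{K\Phi}+\frac{K\Phi^2}M\Big)\rho^2.\end{aligned}$$

The last line is at most $\frac M2\|d\|_w^2$ provided that $\lambda M^2/\Phi\le K^2(M^2-\Phi^2)=2b^2K^2$.

By (10), $\lambda\le b\big(K-\frac1{2K}\big)$. By (12), $M^2/\Phi=\Phi+2b^2/\Phi\le\frac{3b}2(K+1/K)$. Multiplying these bounds gives

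$$\frac{\lambda M^2}\Phi\le b^2\Big(\frac32K^2+\frac34\big(1-K^{-2}\big)\Big)\le2b^2K^2,$$

where the last step uses $1-K^{-2}\le K^2/4$. Hence (6) holds with $\mu=m-M$, and Lemma 1 applies.

**Lower bound in parts 2 and 3.** We split the second agent of game (24) into $N-1$ agents. For $i\ge2$, let $\nu_i=\ell_i/b$, so that $\sum_{i\ge2}\nu_i^2=1$. Take $\mathcal X_1=[0,K]$ and $\mathcal X_i=[0,\nu_i]$. Write $x^{(i)}=(x_1,x_i/\nu_i)$ and define

$$\widetilde F_1(x)=\sum_{i\ge2}\nu_i^2F_1(x^{(i)}),\qquad\widetilde F_i(x)=\nu_iF_2(x^{(i)})\quad(i\ge2).$$

The losses are obtained by integration as in (24). This is a star game that satisfies Assumption 1. Moreover,

$$\begin{aligned}\langle\widetilde F(x)-\widetilde F(y),x-y\rangle&=\sum_{i\ge2}\nu_i^2\big\langle F(x^{(i)})-F(y^{(i)}),x^{(i)}-y^{(i)}\big\rangle\\&\ge m\sum_{i\ge2}\nu_i^2\|x^{(i)}-y^{(i)}\|^2=m\|x-y\|^2.\end{aligned}$$

Agent $i\ge2$ has coupling constant $\nu_ib=\ell_i$. For agent 1, if $x_1=y_1$, then

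$$|\widetilde F_1(x)-\widetilde F_1(y)|\le a\sum_{i\ge2}\nu_i|x_i-y_i|\le a\|x_{-1}-y_{-1}\|.$$

The game therefore lies in $\mathcal G(m,\ell)$, with equilibrium $0$.

At the profile $(K,\nu_2,\dots,\nu_N)$, the deviation gain is $\Delta_1(\hat x)$ for agent 1 and $\nu_i^2\Delta_2(\hat x)$ for agent $i\ge2$. By (25), all these gains are nonpositive if $m\le\Phi$ and negative if $m<\Phi$. Lemma 2 completes the proof. □
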